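# Zones admitting weakly convergent interior proximal methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Kaplan and Tichatschke (2002) for the generalized proximal point method requires a regularizing functional adapted to a convex zone. We characterize the zones in a separable Hilbert space for which such a functional exists. In infinite dimensions no bounded zone qualifies. We then ask how much a different analysis could achieve. We admit all continuously differentiable, supercoercive Legendre kernels that are uniformly convex on bounded sets and bounded on bounded sets away from the boundary. On a product of two bounded infinite-dimensional zones, every such kernel produces weakly divergent iterates for some smooth convex problem. For a bounded infinite-dimensional zone given irredundantly by finitely many convex quadratic inequalities, some kernel guarantees weak convergence for all problems with an interior solution if and only if the Hessians of the constraints are proportional modulo compact operators. Unbounded quadratic zones are classified for kernels that are bounded on bounded subsets of the zone.

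**Keywords:** variational inequalities, proximal point methods, Bregman function, weak convergence, compact operators

## 1. Introduction

Let $X$ be a real separable Hilbert space, identified with its dual. Let $S\subset X$ be nonempty, open and convex, and put $K=\bar S$. For a maximal monotone operator $\mathcal Q$ we consider the problem

$$(P)\qquad \text{find } x^*\in K,\ q\in\mathcal Q(x^*) \text{ with } \langle q,x-x^*\rangle\ge0\quad\forall x\in K.$$

Given a convex functional $\eta$ whose gradient is defined exactly on $S$, the exact interior proximal method starts at $x^1\in S$ and solves

$$0\in\mathcal Q(x^{k+1})+\chi_k\big(\nabla\eta(x^{k+1})-\nabla\eta(x^k)\big),\qquad 0<\chi_k\le1. \tag{1}$$

Its Lyapunov function is $\Gamma(x,y)=\eta(x)-\eta(y)-\langle\nabla\eta(y),x-y\rangle$.

For the finite-dimensional theory see Eckstein (1993) and Solodov and Svaiter (2000). Weak convergence in infinite dimensions was proved, under compatibility conditions between $\eta$ and the weak topology, by Burachik and Iusem (1998) and by Bauschke, Borwein and Combettes (2003). Kaplan and Tichatschke (2002), cited below as [KT], added data approximation and a "reserve of monotonicity" $\mathcal B$, which permits a weaker regularizing functional. Their Theorem 2 rests on conditions B1–B9, recalled in Section 2. Further axiom systems are discussed by Reem, Reich and De Pierro (2019).

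These results presuppose a suitable $\eta$ for the given zone. Pauwels (2023) showed that, among compact sets in $\mathbb R^n$, only polytopes carry a continuous Legendre function satisfying Bregman's classical axioms. That theorem restricts a method of proof and does not exhibit divergent iterates. The examples of Güler (1991) and Hundal (2004) concern the failure of strong convergence, and their iterates converge weakly.

Here we ask for which zones weak convergence can be secured by *some* choice of $\eta$. The results are as follows.

- The conditions of [KT] on the regularizing functional can be met exactly when $K$ is locally conic in the weak sequential sense, whatever $\mathcal B$ is. In infinite dimensions this excludes every bounded zone (Theorem 1).
- If $S$ is a product of two bounded infinite-dimensional zones, then every kernel satisfying K1–K4 below fails, for every parameter sequence. The failure occurs with exact data, for a convex objective with Lipschitz gradient and an interior minimizer (Theorem 2).
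- For zones given by finitely many convex quadratic inequalities, an explicit kernel works for all problems with an interior solution if the Hessians are multiples of one coercive operator modulo compact operators (Theorem 3). For an irredundant description this condition is also necessary. Necessity holds among all kernels if $S$ is bounded, and among kernels bounded on bounded subsets of $S$ in general (Theorem 4).

Thus the conclusion of [KT], for exact convex minimization, extends to finite intersections of balls, which its hypotheses exclude. It cannot be extended to a product of two balls with any kernel of our class.

The divergent trajectories turn slowly through successive coordinate planes, an idea taken from Baillon (1978), Güler (1991) and Hundal (2004). Comparing limits of a convex functional along weakly null sequences goes back to Krivine and Maurey (1981) and Kalton (1993).

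Section 2 lists the assumptions. Section 3 treats the conditions of [KT], Section 4 contains the divergence construction, and Section 5 classifies quadratic zones.

## 2. Regularizing functionals

In [KT], $\mathcal B$ is a bounded, symmetric, monotone linear operator and $\eta=h+\frac12\langle\mathcal B\cdot,\cdot\rangle$ on $\bar S$, with $\eta=+\infty$ elsewhere. The proximal term is built from $h$, so (1) is the exact method of [KT] for $\mathcal B=0$. We omit their condition B4, which concerns the solution set.

**Assumption 1** (the conditions of [KT]).

- (B1) $h$ is convex and continuous on $\bar S$.
- (B2) $h$ is Gâteaux differentiable on $S$.
- (B3) $\eta$ is strictly convex on $\bar S$.
- (B5) The sets $\{y\in S:\Gamma(x,y)\le\delta\}$, $x\in\bar S$, are bounded.
- (B6) If $v^k,y^k\in S$ converge weakly to $v$ and $\Gamma(v^k,y^k)\to0$, then $\Gamma(v,v^k)-\Gamma(v,y^k)\to0$.
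- (B7) If $v^k\in\bar S$ is bounded, $y^k\in S$ converges weakly and $\Gamma(v^k,y^k)\to0$, then $\|v^k-y^k\|\to0$.
- (B8) If $v^k,y^k\in S$, $v^k\rightharpoonup v$, $y^k\rightharpoonup y$ and $v\ne y$, then $\liminf|\langle\nabla\eta(v^k)-\nabla\eta(y^k),v-y\rangle|>0$.
- (B9) $\nabla\eta(S)=X$.

In Sections 4 and 5 we use a class that does not refer to the weak topology.

**Assumption 2** (kernels). A convex lsc functional $\eta:X\to\mathbb R\cup\{+\infty\}$ is a *kernel with zone $S$* if:

- (K1) $D(\partial\eta)=S$, and $\eta$ is continuously differentiable on $S$;
- (K2) $\eta(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;
- (K3) for bounded sequences in $S$, $\Gamma(v^k,y^k)\to0$ implies $\|v^k-y^k\|\to0$;
- (K4) $\eta$ is bounded on every bounded subset of $S$ that has positive distance from $X\setminus S$.

**Remark 1.** B6 and B8 are not required of a kernel, and it may be infinite on $\partial S$, as logarithmic barriers are. On the other hand, K1, K2 and K4 contain regularity requirements that [KT] does not impose.

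**Definition 1.** A kernel is *defective* if, for every sequence $\{\chi_k\}\subset(0,1]$, there are $x^1\in S$ and a convex $f:X\to\mathbb R$ with the following properties:

- $\nabla f$ is 1-Lipschitz, and $f$ attains its minimum over $X$ at a point of $S$;
- the iterates (1) for $\mathcal Q=\nabla f$ do not converge weakly.

Write $z^k=\nabla\eta(x^k)$ and $q^k=\chi_k(z^k-z^{k+1})\in\mathcal Q(x^{k+1})$. For $y\in\operatorname{dom}\eta$ we have the three-point identity

$$\Gamma(y,x^k)-\Gamma(y,x^{k+1})-\Gamma(x^{k+1},x^k)=\chi_k^{-1}\langle q^k,x^{k+1}-y\rangle. \tag{2}$$

**Lemma 1.** *Let $\eta$ be a kernel. Its conjugate $\varphi=\eta^*$ is Lipschitz on bounded sets and continuously differentiable. The map $p=\nabla\varphi$ is the inverse of $\nabla\eta$ and is uniformly continuous on bounded sets. Moreover,*

$$\Gamma(p(z),p(z'))=\varphi(z')-\varphi(z)-\langle p(z),z'-z\rangle. \tag{3}$$

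*If $w_n\rightharpoonup0$ and $\liminf\|w_n\|>0$, then $\liminf\varphi(z+w_n)>\varphi(z)$. If $0\in S$, then $\varphi(z)\to\infty$ as $\|z\|\to\infty$.*

*Proof.* By K2, $\varphi$ is bounded on bounded sets, hence Lipschitz there. By K3, $\partial\varphi=(\partial\eta)^{-1}$ is single-valued. Identity (3) follows from Fenchel's equality. Its right side is at most $\langle p(z')-p(z),z'-z\rangle$, so K3 gives uniform continuity.

Let $w_n\rightharpoonup0$. By (3), $\liminf\varphi(z+w_n)\ge\varphi(z)$. If equality holds, then (3) and K3 give $p(z+w_n)\to p(z)$ along a subsequence, and K1 gives $w_n\to0$ along it. The last claim holds because $\eta$ is bounded near $0$. ∎

## 3. Existence of functionals satisfying Assumption 1

Consider the following property of the zone.

(C) *If $x^k\in\bar S$ and $x^k\rightharpoonup v$, then $2x^k-v\in\bar S$ for all large $k$.*

The chord argument and the reflection $2x^k-v$ in the next proof are adapted from Lemmas 1 and 4 of Pauwels (2023).

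**Theorem 1.** *If B1–B3, B6 and B9 hold for some $\mathcal B$ and $h$, then $S$ satisfies (C). Conversely, if $S$ satisfies (C), then for every $\mathcal B$ some $h$ satisfies Assumption 1. If $\dim X=\infty$, no bounded zone satisfies (C).*

*Proof.* *Necessity.* By B3 and B9, $\partial\eta$ is empty on $\partial S$. Suppose (C) fails. After passing to a subsequence and moving $x^k$ slightly, we have $x^k\in S$, $x^k\rightharpoonup v$ and $2x^k-v\notin\bar S$. The ray from $v$ through $x^k$ leaves $\bar S$ at a point $b^k=v+t_k(x^k-v)$ with $1<t_k<2$. Thus $b^k\rightharpoonup v$, and the open segment $(v,b^k)$ lies in $S$.

Fix $k$ and put $H(t)=\eta(v+t(b^k-v))$. Then $H$ is continuous on $[0,1]$ and $H'(t)\to\infty$ as $t\uparrow1$. Indeed, otherwise the restriction of $\eta$ to this line would have a subgradient at $b^k$, and the Moreau–Rockafellar theorem would give $\partial\eta(b^k)\ne\emptyset$.

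Choose $s\in(0,1)$ with $H'(s)\ge0$ and $H(1)-H(s)<1/k$. Then choose $t\in(s,1)$ with $tH'(t)-H(t)\ge sH'(s)-H(s)+1$. The points $y^k$ and $v^k$ with parameters $s$ and $t$ converge weakly to $v$, and

$$\Gamma(v^k,y^k)<1/k,\qquad \Gamma(v,v^k)-\Gamma(v,y^k)\ge1.$$

This contradicts B6.

*Sufficiency.* Assume $0\in S$. If $S=X$, put $h_1=0$. Otherwise let $\{b_j\}$ be dense in $\partial S$, and choose $\ell_j=1-\langle a_j,\cdot\rangle$ nonnegative on $\bar S$ with $\ell_j(b_j)=0$. The $a_j$ are bounded. For $v\in\partial S$, (C) gives an index $j$ with $2b_j-v\in\bar S$, and then $\ell_j(v)=0$. Put

$$h_1=\sum_j2^{-j}\ell_j\ln\ell_j.$$

This functional is convex and weakly sequentially continuous on $\bar S$. It is differentiable on $S$, where $\inf_j\ell_j$ is locally bounded away from zero. At every boundary point its derivative in the direction of $0$ is $-\infty$. Hence $h=\frac12\|\cdot\|^2+h_1$ satisfies B1 and B2, and strong convexity gives B3, B5, B7 and B9.

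Let $E$ be the Bregman distance of $h_1$. If $v^k\in S$ and $v^k\rightharpoonup v$, then (C) and convexity give, for large $k$,

$$0\le E(v,v^k)\le h_1(v)-2h_1(v^k)+h_1(2v^k-v)\to0.$$

Together with B7 this proves B6. In the situation of B8,

$$\langle\nabla h_1(v^k)-\nabla h_1(y^k),v-y\rangle=E(y,v^k)+E(v,y^k)-E(v,v^k)-E(y,y^k)\ge-o(1).$$

So the lower limit in B8 is at least $\|v-y\|^2$.

*Bounded zones.* Let $v\in S$, let $\{e_k\}$ be orthonormal, and let $\rho>0$ be small. Applying (C) $m$ times to $v+\rho e_k$ gives $v+2^m\rho e_k\in\bar S$ for large $k$. Hence $S$ is unbounded. ∎

## 4. Divergence analysis

Let $\eta$ be a kernel and fix $\{\chi_k\}\subset(0,1]$. In Lemmas 2 and 3 we assume $0\in S$, $\eta(0)=0$ and $\nabla\eta(0)=0$. Then $p(0)=0$ and $\varphi(z)=\Gamma(0,p(z))\ge0$. Fix $z^1$ and a sublevel set $Z$ of $\varphi$ containing it. Let $M$ bound $\|z\|$ and $\|p(z)\|$ on $Z$.

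Let $\mathcal G$ be the class of convex $C^1$ functionals $f$ with $f\ge0=f(0)$. For $f\in\mathcal G$, minimizing $f+\chi_k\Gamma(\cdot,x^k)$ defines the iterates $x^k(f)=p(z^k(f))$ uniquely, and

$$z^{k+1}=z^k-\chi_k^{-1}\nabla f(x^{k+1}). \tag{4}$$

By (2), every $y\in S$ with $f(y)=0$ satisfies

$$\Gamma(y,x^k)-\Gamma(y,x^{k+1})\ge f(x^{k+1}). \tag{5}$$

In particular $\varphi(z^k)$ does not increase, and $z^k\in Z$.

For a finite-dimensional subspace $W\ni z^1$, let $\mathcal F(W)\subset\mathcal G$ consist of the finite sums

$$f(x)=\sum_jc_j\max\{0,\langle a_j,x\rangle\}^2,\qquad c_j>0,\quad a_j\in W,\quad\|a_j\|=1.$$

Write $L(f)$ for the Lipschitz constant of $\nabla f$. The zero set $C(f)$ is a closed convex cone, and

$$\langle\nabla f(x),u\rangle\le0\qquad\forall x\in X,\ u\in C(f). \tag{6}$$

**Lemma 2.** *Let $f\in\mathcal F(W)$.*

*(i) The sequence $z^k(f)$ converges to a point $z(f)\in W$ with $p(z(f))\in C(f)$.*

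*(ii) If $\psi_m\in\mathcal G$ and $L(\psi_m)\to0$, then $z^k(f+\psi_m)\to z^k(f)$ for each fixed $k$.*

*Proof.* (i) By (4), the sequence lies in the compact set $W\cap Z$. By (5), $f(x^k)\to0$. So for a limit point $z$ we have $y=p(z)\in C(f)\cap S$. The sequence $\Gamma(y,x^k)$ does not increase and has a subsequence tending to $0$. Now K3 and K1 give $z^k\to z$.

(ii) Denote the perturbed iterates by $z_m^k$, $x_m^k$, and assume $z_m^k\to z^k$. From (4) and the monotonicity of $\nabla f$,

$$\Gamma(x_m^{k+1},x^{k+1})\le\langle z_m^{k+1}-z^{k+1},x_m^{k+1}-x^{k+1}\rangle\le2M\big(\|z_m^k-z^k\|+\chi_k^{-1}ML(\psi_m)\big)\to0.$$

K3 and K1 complete the induction. ∎

For an orthonormal system $e_1,e_2,\dots$ put

$$C_n=\{x:\langle e_j,x\rangle=0\ (j<n),\ \langle e_n,x\rangle\ge0\}.$$

The next lemma shows that an arbitrarily small change of the objective turns the limit of the trajectory from $C_n$ into $C_{n+1}$ with almost no decrease of $\varphi$.

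**Lemma 3.** *Let $W=\operatorname{span}\{e_1,\dots,e_{n+1}\}$ and $f\in\mathcal F(W)$. Suppose $C(f)=C_n$ and $\langle e_{n+1},p(z(f))\rangle=0$. For every $\delta>0$ there is $\psi\in\mathcal F(W)$ with*

$$L(\psi)<\delta,\qquad C(f+\psi)=C_{n+1},\qquad\varphi(z(f+\psi))>\varphi(z(f))-\delta.$$

*Proof.* Call a pair $(C,z)$ *attainable* if there are $\psi_m\in\mathcal F(W)$ with $L(\psi_m)\to0$, $C(f+\psi_m)=C$ and $z(f+\psi_m)\to z$. In that case $z\in W\cap Z$ and $p(z)\in C$. The pair $(C_n,z(f))$ is attainable, with $\psi_m=0$.

*One cut.* Let $(C,z)$ be attainable by $\{\psi_m\}$, and let $C'=C\cap\{\langle a,\cdot\rangle\le0\}$ for a unit vector $a\in W$. Choose $N_m$ with $z^{N_m}(f+\psi_m)\to z$. By Lemma 2(ii), there are $c_m\in(0,1/m)$ such that

$$f_m=f+\psi_m+c_m\max\{0,\langle a,\cdot\rangle\}^2$$

also satisfies $z^{N_m}(f_m)\to z$. Let $z'$ be a limit point of $z(f_m)$. Then $(C',z')$ is attainable. Applying (4)–(6) from step $N_m$ onward and passing to the limit, we get

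$$\varphi(z')\le\varphi(z),\qquad\langle z'-z,u\rangle\ge0\quad\forall u\in C'.$$

Together with (3) this yields

$$\Gamma(p(z),p(z'))+\big[\varphi(z)-\varphi(z')\big]=-\langle p(z),z'-z\rangle\le\|z'-z\|\operatorname{dist}(p(z),C'). \tag{7}$$

Both terms on the left are nonnegative.

*Many cuts.* For $0\le\theta\le\pi/2$ put

$$V_\theta=\{x\in C_n:\ \langle e_{n+1},x\rangle\ge0,\ \sin\theta\,\langle e_n,x\rangle\le\cos\theta\,\langle e_{n+1},x\rangle\}.$$

Then $V_{\pi/2}=C_{n+1}$. Since $p(z(f))\in V_0$, (7) shows that the cut from $C_n$ to $V_0$ leaves $z(f)$ unchanged.

Now cut successively to $V_{l\Delta}$, $l=1,\dots,N$, where $\Delta=\pi/(2N)$. A rotation in the plane of $e_n,e_{n+1}$ shows that $\operatorname{dist}(x,V_{\theta+\Delta})\le\Delta\|x\|$ for $x\in V_\theta$. So in each cut (7) gives $\Gamma(p(z),p(z'))\le2M^2\Delta$.

On the compact set $(W\cap Z)^2$ the function $\Gamma(p(z),p(z'))$ is continuous and vanishes only on the diagonal. Hence in each cut $\|z'-z\|\le\omega_N$, where $\omega_N\to0$. Using (7) again, the total decrease of $\varphi$ is at most $N\omega_NM\Delta=\pi M\omega_N/2$. For large $N$ this is less than $\delta$, and the definition of attainability provides $\psi$. ∎

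**Lemma 4.** *Let $\eta$ be a kernel, let $\bar z\in X$, and let $\{w_m^0\}$, $\{w_m^1\}$ be weakly null. Suppose that $\varphi(\bar z+w_m^0)$ and $\varphi(\bar z+w_m^1)$ have the same limit, and that $p(\bar z+w_m^i)\rightharpoonup y_i$ with $y_0\ne y_1$. Then $\eta$ is defective.*

*Proof.* Replacing $\eta$ by $\Gamma(p(\bar z)+\cdot\,,p(\bar z))$, we may assume $\bar z=0$ and the normalization above. The common limit $\gamma$ is positive: otherwise Lemma 1 gives $w_m^i\to0$ and $y_0=y_1$. Put $d=y_1-y_0$ and $Z=\{\varphi\le\gamma+1\}$. By K3, fix $0<\epsilon<\min\{1,\gamma\}$ such that

$$x,x'\in p(Z),\quad\Gamma(x,x')\le3\epsilon\quad\Longrightarrow\quad\|x-x'\|<\|d\|/8. \tag{8}$$

Let $i(n)\in\{0,1\}$ be the parity of $n$. We construct orthogonal vectors $w_n$, and write $e_n=w_n/\|w_n\|$ and $W_n=\operatorname{span}\{e_1,\dots,e_n\}$, with $W_0=\{0\}$. We also construct $f_n\in\mathcal F(W_n)$ such that, for the starting point $z^1=w_1$,

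$$C(f_n)=C_n,\qquad\varphi(z(f_n))>\gamma-\epsilon. \tag{9}$$

*Choice of $w_n$.* Projecting $w_m^i$ onto the orthogonal complement of a finite-dimensional subspace changes it by $o(1)$ as $m\to\infty$. By Lemma 1, the limits in the hypothesis are unaffected. So we can choose $w_n$ orthogonal to $y_0$, $y_1$, $W_{n-1}$ and, if $n>1$, to $p(z(f_{n-1}))$, such that

$$|\varphi(w_n)-\gamma|<\epsilon,\qquad|\langle p(w_n)-y_{i(n)},d\rangle|<\|d\|^2/8,\qquad\|P_{W_{n-1}}p(w_n)\|<\epsilon/M. \tag{10}$$

The last requirement can be met because $y_0,y_1\perp W_{n-1}$.

*Choice of $f_n$.* Take $f_1=\frac14\max\{0,-\langle e_1,\cdot\rangle\}^2$. Since $\langle w_1,p(w_1)\rangle\ge0$, its trajectory is constant and (9) holds. For $n>1$, Lemma 3 gives $f_n=f_{n-1}+\psi_n$ satisfying (9), with $L(\psi_n)$ as small as we wish.

*Location of the limits.* Write $z=z(f_n)=tw_n+v$ with $v\in W_{n-1}$, so that $\|v\|\le M$. Put $x=p(z)\in C_n$, $\hat x=p(w_n)$ and $\tau=\varphi(z)-\varphi(w_n)$. By (9), (10) and $\varphi(z)\le\varphi(w_1)$, we have $|\tau|<2\epsilon$. By (3),

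$$\Gamma(\hat x,x)=\tau+(1-t)\langle\hat x,w_n\rangle-\langle\hat x,v\rangle,\qquad\Gamma(x,\hat x)=-\tau+(t-1)\langle x,w_n\rangle.$$

Both $\langle\hat x,w_n\rangle$ and $\langle x,w_n\rangle$ are nonnegative. So the first distance is at most $3\epsilon$ if $t\ge1$, and the second is at most $2\epsilon$ if $t\le1$. Now (8) and (10) give $|\langle x-y_{i(n)},d\rangle|<\|d\|^2/4$.

By Lemma 2, there are $N_n>n$ and $\delta_n>0$ such that

$$|\langle x^{N_n}(f_n+\psi)-y_{i(n)},d\rangle|<\|d\|^2/4\qquad\text{for all }\psi\in\mathcal G\text{ with }L(\psi)\le\delta_n. \tag{11}$$

In the induction we require $L(\psi_n)\le2^{-n}\min\{1,\delta_1,\dots,\delta_{n-1}\}$. Then $f=f_1+\sum_{n\ge2}\psi_n$ belongs to $\mathcal G$, with $L(f)\le1$, and (11) applies to $\psi=f-f_n$ for every $n$. Since $\langle y_1-y_0,d\rangle=\|d\|^2$, the sequence $\langle x^k(f),d\rangle$ does not converge. ∎

**Lemma 5.** *Let $\eta$ be a kernel. Suppose there are $z_0,z_1\in X$ and weakly null sequences $\{w_n\}$, $\{w_n'\}$ with*

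$$\liminf\,[\varphi(z_0+w_n')-\varphi(z_0+w_n)]>0,\qquad\liminf\,[\varphi(z_1+w_n)-\varphi(z_1+w_n')]>0. \tag{12}$$

*Then $\eta$ is defective.*

*Proof.* By (12) and (3), neither sequence has a subsequence tending to $0$ in norm. Put $z_s=z_0+s(z_1-z_0)$. By Lemma 1 and the Arzelà–Ascoli theorem, we may pass to a subsequence along which

$$\varphi(z_s+\lambda w_n)\to U(s,\lambda),\qquad\varphi(z_s+w_n')\to V(s),$$

locally uniformly and together with first derivatives.

Lemma 1 gives $V(s)>U(s,0)$, and $U(s,\lambda)>U(s,0)$ for $\lambda>0$. As $U(s,\cdot)$ is convex, it follows that $\partial_\lambda U>0$ for $\lambda>0$ and that $U(s,\lambda)\to\infty$ as $\lambda\to\infty$. So the equation $U(s,\lambda(s))=V(s)$ defines a positive $C^1$ function $\lambda(s)$.

By (12), $\lambda(0)>1>\lambda(1)$. Hence $\lambda'(s)\ne0$ for some $s$. At this point $\partial_sU(s,\lambda(s))\ne V'(s)$, that is,

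$$\lim\,\langle p(z_s+\lambda(s)w_n)-p(z_s+w_n'),z_1-z_0\rangle\ne0.$$

After extracting weakly convergent subsequences, Lemma 4 applies with $\bar z=z_s$. ∎

The next criterion involves only the zone. Let $\sigma(z)=\sup_{x\in S}\langle z,x\rangle$.

**Lemma 6.** *Let $0\in S$. Suppose there are $z_0,z_1\in X$, weakly null sequences $\{w_n\},\{w_n'\}$ and bounded sequences $\{x_n\},\{x_n'\}$ in $\bar S$ with*

$$\liminf\langle z_0+w_n',x_n'\rangle>\limsup\sigma(z_0+w_n),\qquad\liminf\langle z_1+w_n,x_n\rangle>\limsup\sigma(z_1+w_n').$$

*Then every kernel with zone $S$ is defective.*

*Proof.* Adding a constant, we may assume $\eta\ge0$, so that $\varphi\le\sigma$. Multiply $x_n$ and $x_n'$ by a number $\theta<1$ so close to $1$ that both inequalities persist. By K4, $\eta$ is bounded by some $c$ on the new points. For $R>0$,

$$\varphi(R(z_0+w_n'))-\varphi(R(z_0+w_n))\ge R\big[\langle z_0+w_n',x_n'\rangle-\sigma(z_0+w_n)\big]-c,$$

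and similarly at $z_1$. For large $R$, (12) holds for $Rz_0,Rz_1,Rw_n,Rw_n'$. ∎

**Theorem 2.** *Let $X=X_1\times X_2$ with both factors infinite-dimensional, and let $S=S_1\times S_2$ with $S_i\subset X_i$ nonempty, bounded, open and convex. Then every kernel with zone $S$ is defective.*

*Proof.* We may assume that each $\bar S_i$ contains the ball of radius $\rho>0$ about $0$. The support function $\sigma_i$ of $S_i$ is convex and continuous, so it is Fréchet differentiable at some point $\zeta_i$ (Asplund, 1968). Take orthonormal sequences $\{e_n\}\subset X_1$ and $\{e_n'\}\subset X_2$, and put

$$w_n=(e_n,0),\quad w_n'=(0,e_n'),\quad z_0=(T\zeta_1,0),\quad z_1=(0,T\zeta_2).$$

As $T\to\infty$, uniformly in $n$,

$$\sigma(z_0+w_n)=T\sigma_1(\zeta_1+e_n/T)=\sigma(z_0)+\langle\nabla\sigma_1(\zeta_1),e_n\rangle+o(1).$$

Hence $\limsup_n\sigma(z_0+w_n)\le\sigma(z_0)+\rho/2$ for large $T$. On the other hand $\sigma(z_0+w_n')\ge\sigma(z_0)+\rho$, and this supremum is attained on the bounded set $\bar S$. The estimates at $z_1$ are symmetric, and Lemma 6 applies. ∎

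**Remark 2.** A reserve of monotonicity does not remove an obstruction located in $Y=\ker\mathcal B$. Suppose that $0\in S$, that $\eta=h+\frac12\langle\mathcal B\cdot,\cdot\rangle$ is a kernel, and that every kernel in $Y$ with zone $S\cap Y$ is defective. The restriction $h|_Y=\eta|_Y$ is such a kernel. Here K1 follows from the sum rule. For K4, note that a bounded set at positive distance from $Y\setminus S$ in $Y$ lies in $\theta S$ for some $\theta<1$.

Extend the resulting $f$ by $+\infty$ outside $Y$ and put $\mathcal Q=\partial f$. Then $\mathcal Q-\mathcal B$ is monotone, and the exact method of [KT] with regularizing functional $h$ reproduces the divergent trajectory.

## 5. Convergence analysis for quadratic zones

Let $\dim X=\infty$ and

$$S=\{x:g_i(x)<0,\ i=1,\dots,m\}\ne\emptyset,\qquad g_i(x)=\tfrac12\langle A_ix,x\rangle+\langle b_i,x\rangle-c_i,$$

where the $A_i\ge0$ are bounded and self-adjoint. The decisive condition is the following.

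(E) *There are a bounded, self-adjoint, coercive operator $A$ and numbers $\lambda_i\ge0$ such that every $A_i-\lambda_iA$ is compact.*

Under (E) we use the following variant of the familiar kernel $-\sqrt{1-\|x\|^2}$:

$$\eta(x)=\tfrac12\langle Ax,x\rangle-\sum_i\sqrt{-g_i(x)}\quad(x\in K),\qquad\eta=+\infty\ \text{ elsewhere}. \tag{13}$$

It is strongly convex, smooth on $S$ and bounded on bounded subsets of $K$. At every boundary point its derivative towards an interior point is $-\infty$. So it is a kernel.

**Theorem 3.** *Let (E) hold, and let $\eta$ be given by (13). For all $x^1\in S$ and $\{\chi_k\}\subset(0,1]$, the iterates (1) converge weakly to a solution of (P) in each of the following cases:*

*(a) $\mathcal Q$ is maximal monotone and has a zero in $S$.*

*(b) $\mathcal Q=\partial f$, where $f$ is proper, convex, lsc, finite at some point of $S$ and attains its minimum over $K$. In addition, either all $A_i$ are compact, or every compact $A_i$ is zero.*

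*Proof.* The operator $\mathcal Q+\chi_k\partial\eta$ is maximal monotone (Rockafellar, 1970) and strongly monotone, so the iterates are well defined. By (2), $\Gamma(y,x^k)$ converges for every solution $y$. Also $\{x^k\}$ is bounded and $\|x^{k+1}-x^k\|\to0$.

The contribution of the $i$-th constraint to $\Gamma(y,x)$ is

$$\frac{\big(\sqrt{-g_i(y)}-\sqrt{-g_i(x)}\big)^2+\frac12\langle A_i(y-x),y-x\rangle}{2\sqrt{-g_i(x)}}. \tag{14}$$

Hence, if $g_i(y)<0$ for some solution $y$, then $\sup_kg_i(x^k)<0$.

*Weak limit points are solutions.* In case (a), the iterates stay in a bounded set on which all $g_i\le-\delta<0$, and $\nabla\eta$ is Lipschitz there. So $q^k\to0$, and every weak limit point is a zero of $\mathcal Q$ in $S$. In case (b), (2) gives $\sum_k(f(x^{k+1})-\min_Kf)<\infty$, and every weak limit point minimizes $f$ over $K$.

*Uniqueness.* Suppose $y_0\ne y_1$ are weak limit points. Their midpoint $y$ is a solution. Put $d=y_1-y_0$ and $I=\{i:g_i(y)=0\}$; in case (a), $I$ is empty.

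For $i\in I$, $g_i$ vanishes on $[y_0,y_1]$. Therefore $A_id=0$ and $\langle\nabla g_i(x),d\rangle=0$ for all $x$. Let $\eta_0$ be (13) without the terms $i\in I$, and define on $X\times\mathbb R$ the strictly convex functional

$$\Psi(x,r)=\tfrac12\langle Ax,x\rangle+\tfrac12r^2-\sum_{i\notin I}\sqrt{-g_i(x)-\tfrac12\lambda_ir^2},$$

with value $+\infty$ where a radicand is negative.

For $j=0,1$ choose a subsequence with $x^k\rightharpoonup y_j$ and $\langle A(x^k-y_j),x^k-y_j\rangle\to r_j^2$, where $r_j\ge0$. By (E), along this subsequence,

$$g_i(x^k)\to g_i(y_j)+\tfrac12\lambda_ir_j^2,\qquad\nabla g_i(x^k)\rightharpoonup\nabla g_i(y_j),\qquad\langle\nabla g_i(x^k),x^k-y_j\rangle\to\lambda_ir_j^2.$$

For $i\notin I$ the first limit is negative. So $\Psi$ has a tangent affine function $T_j$ at $(y_j,r_j)$, and along the subsequence

$$\eta_0(x^k)+\langle\nabla\eta_0(x^k),x-x^k\rangle\to T_j(x,0)\qquad\forall x\in X. \tag{15}$$

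The sequence $\langle\nabla\eta_0(x^k),d\rangle=\langle\nabla\eta(x^k),d\rangle$ converges, because it differs from $\Gamma(y_0,x^k)-\Gamma(y_1,x^k)$ by a constant. By (15), $T_0-T_1$ is constant in the direction $(d,0)$. Thus $(T_0-T_1)(x,r)=\kappa+\mu r$ for $x\in[y_0,y_1]$, with constants $\kappa,\mu$. Strict convexity of $\Psi$ gives

$$\kappa+\mu r_0>0>\kappa+\mu r_1. \tag{16}$$

At least one of the following three cases occurs.

1. $A_i=0$ for all $i\in I$. For such $i$, expression (14) at $x=x^k$ equals $\frac12\sqrt{-g_i(x^k)}$, which tends to $0$ along both subsequences. Convergence of $\Gamma(y,x^k)$ and (15) then give $\kappa=0$. This contradicts (16), since $r_0,r_1\ge0$.
2. $\lambda_i>0$ for some $i\in I$. Then $0\ge\lim g_i(x^k)=\frac12\lambda_ir_j^2$, so $r_0=r_1=0$. This again contradicts (16).
3. All $\lambda_i$ vanish. Then $\nabla\eta_0(x^k)\rightharpoonup\nabla\eta_0(y_j)$ along the two subsequences. Hence $\langle\nabla\eta_0(y_1)-\nabla\eta_0(y_0),d\rangle=0$, contrary to strict convexity.

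So the weak limit point is unique. ∎

Call the description of $S$ *irredundant* if omitting any inequality enlarges $S$. In that case, for each $i$ there is a point $\xi_i$ with $g_i(\xi_i)=0$ and $g_j(\xi_i)<0$ for $j\ne i$. Every description can be made irredundant by omitting inequalities.

**Theorem 4.** *Let the description of $S$ be irredundant.*

*(i) If two of the $A_i$ are linearly independent modulo compact operators, then every kernel with zone $S$ is defective.*

*(ii) If no two are independent but (E) fails, then $S$ is unbounded, and every kernel that is bounded on bounded subsets of $S$ is defective.*

*Consequently, for bounded $S$, a kernel giving weak convergence for all maximal monotone operators with a zero in $S$ exists if and only if the $A_i$ are proportional modulo compact operators. For arbitrary $S$, such a kernel that is bounded on bounded subsets of $S$ exists if and only if (E) holds.*

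*Proof.* Assume $0\in S$. We first estimate the support function. Let $u_n\rightharpoonup0$ with $\langle A_iu_n,u_n\rangle\to1$. Take $y\in S$, and put $t=\sqrt{-2g_i(y)}$ and $\zeta=\nabla g_i(y)/t$. Then

$$g_i(y+tu_n)\to0,\qquad\nabla g_i(y+tu_n)=t(\zeta+A_iu_n).$$

The gradient inequality for $g_i$ at $y+tu_n$ gives

$$\limsup\sigma(\zeta+A_iu_n)\le\lim\langle\zeta+A_iu_n,y+tu_n\rangle=\langle\zeta,y\rangle+t. \tag{17}$$

(i) Let $A_1,A_2$ be independent modulo compact operators. By polarization, a self-adjoint operator whose quadratic form tends to $0$ along all weakly null sequences is compact. Hence there are weakly null sequences $u_n,u_n'$ for which the limits

$$\alpha=\lim\langle A_1u_n,u_n\rangle,\quad\beta=\lim\langle A_2u_n,u_n\rangle,\quad\alpha'=\lim\langle A_1u_n',u_n'\rangle,\quad\beta'=\lim\langle A_2u_n',u_n'\rangle$$

exist and satisfy $\alpha\beta'>\alpha'\beta$. After multiplying $u_n$, $u_n'$ and $g_2$ by positive constants, we may assume $\alpha=\beta'=1$ and $\alpha',\beta<1$. Fix $s>1$ with $s^2\alpha'<1$ and $s^2\beta<1$. Put $w_n=A_1u_n$ and $w_n'=A_2u_n'$.

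Choose $y\in S$ close to $\xi_1$, and let $t$ and $z_0=\zeta$ be as in (17) with $i=1$. The points $x_n'=y+stu_n'$ satisfy

$$g_1(x_n')\to\tfrac12t^2(s^2\alpha'-1)<0,\qquad\limsup g_j(x_n')\le g_j(y)+O(t^2)<0\quad(j\ne1).$$

The second inequality holds once $y$ is close enough to $\xi_1$. So $x_n'\in S$ for large $n$. By (17),

$$\lim\langle z_0+w_n',x_n'\rangle=\langle z_0,y\rangle+st>\limsup\sigma(z_0+w_n).$$

The same argument near $\xi_2$, with the roles of the two sequences exchanged, gives the second inequality of Lemma 6. That lemma proves (i).

(ii) Since (E) fails, some $A_i$, say $A_1$, is not compact. Choose $u_n\rightharpoonup0$ with $\langle A_1u_n,u_n\rangle\to1$. Each $A_i-\lambda_iA_1$ is compact for some $\lambda_i$, and $\lambda_i=\lim\langle A_iu_n,u_n\rangle\ge0$.

The essential spectrum of $A_1$ contains $0$, since otherwise (E) would hold with $A=A_1+P_{\ker A_1}$. So there are unit vectors $u_n'\rightharpoonup0$ with $A_iu_n'\to0$ for all $i$. For every $y\in S$ and every $\tau\in\mathbb R$, we then have $y+\tau u_n'\in S$ for large $n$. In particular, $S$ is unbounded.

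Assume $\eta\ge0$, and let $c$ bound $\eta$ on $\{x\in S:\|x\|\le\|\xi_1\|+2\}$. Put $w_n'=(c+2)u_n'$ and $w_n=RA_1u_n$. By Lemma 1, for large $R>0$ the second inequality in (12) holds with $z_1=0$. Fix such an $R$.

Choose $y\in S$ with $\|y-\xi_1\|\le1$ and $t=\sqrt{-2g_1(y)}\le1/R$, and put $z_0=R\nabla g_1(y)/t$. From $\varphi\le\sigma$ and (17),

$$\limsup\varphi(z_0+w_n)\le\langle z_0,y\rangle+1.$$

On the other hand, for large $n$,

$$\varphi(z_0+w_n')\ge\langle z_0+w_n',y+u_n'\rangle-c,$$

and the right side tends to $\langle z_0,y\rangle+2$. Thus (12) holds, and Lemma 5 proves (ii).

The final assertions follow from (i), (ii) and Theorem 3(a). ∎

**Example 1.** For a nonempty finite intersection of open balls and half-spaces, (E) holds with $A$ the identity, and every compact $A_i$ is zero. So (13) gives weak convergence for the minimization problems of Theorem 3(b), including those with only boundary solutions. If at least one ball is present, no functional satisfies Assumption 1, by Theorem 1.

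In contrast, consider in $L^2(0,1)$ the intersection of two ellipsoids,

$$S=\Big\{x:\int_0^1(1+s)\,x(s)^2\,ds<1,\quad\int_0^1(2-s)\,x(s)^2\,ds<1\Big\}.$$

A nonzero multiplication operator on $L^2(0,1)$ is not compact, so Theorem 4(i) applies. Every kernel with this zone is defective, although each ellipsoid separately is covered by Theorem 3.

**Remark 3.** Two cases are not decided here. The first is that of the unbounded zones in Theorem 4(ii) with kernels that are unbounded on some bounded subset of $S$. The second is convergence to boundary solutions under (E) when nonzero compact Hessians occur together with noncompact ones. Theorem 3 concerns the exact method only.
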